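\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hoffman Constants as Minimax Risks:\\ The Square-Root Sparsity Barrier Holds for Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Uniform guarantees for individual coefficients in sparse regression, whether derived from $\ell_\infty$ Hoffman bounds or from debiasing, ask for a sample size $n$ that is quadratic in the sparsity $s$. We prove that no choice of estimator or design removes this requirement, even when the noise is Gaussian with known variance. For any fixed design and any linear functional of the coefficients, the minimax risk over $s$-sparse signals is at least an explicit Hoffman constant, computable by convex programming. Under the restricted eigenvalue condition the two agree up to a logarithmic factor. For every design, all but fewer than $2n$ coefficients have minimax error at least of order $n^{-1/2}+s/(n\sqrt{\log(e+s/\sqrt n)})$. When the number of features is proportional to $n$ and $s\le n^{1-\alpha}$, a nonlinear debiasing scheme attains this rate on a suitable design. In that regime, some design permits root-$n$ estimation of every coefficient if and only if $s=O(\sqrt n)$. In higher dimensions we obtain the exact rates for the best incoherent designs and for Gaussian designs.
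\end{abstract}

\section{Introduction}

Error bounds convert a small residual into a small distance, and their cost depends on the norm in which that distance is measured. Consider the regression model
\begin{equation}\label{eq:model}
y=A\beta^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
where $A\in\R^{n\times d}$ is fixed, its columns have norm at most $\sqrt n$, and $\beta^*$ is $s$-sparse. For Euclidean error, about $s\log d$ observations suffice to treat all signals with one design. For the error in a single coefficient, or in the $\ell_\infty$ norm, the standard uniform conditions ask for about $s^2$ observations.

\citet{cmy2026} meet this requirement in their study of Hoffman constants for the least absolute shrinkage and selection operator (LASSO). The interaction between active and inactive features makes their Euclidean constants grow with $d$, so they pass to the $\ell_\infty$ norm. The conditions that give them dimension-free bounds there hold for Gaussian designs once $n\gtrsim s^2\log d$, and they leave open whether the quadratic dependence is needed. The same threshold appears as the assumption $s\ll\sqrt n/\log d$ in the theory of the debiased LASSO. It could, in principle, be a defect of these conditions, of $\ell_1$ regularization, or of the designs usually studied.

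In this paper, we show that the threshold belongs to the model \eqref{eq:model} itself. For \emph{every} design, every $s\le n$, and all but fewer than $2n$ indices $j$,
\begin{equation}\label{eq:headline}
\inf_{\hat\beta_j}\ \sup_{\|\beta^*\|_0\le s}\ \Prob\left(|\hat\beta_j-\beta_j^*|\ge c\sigma\left[\frac1{\sqrt n}+\frac{s}{n\sqrt{\log(e+s/\sqrt n)}}\right]\right)\ge\frac13,
\end{equation}
where $c>0$ is absolute and the infimum is over all estimators. The rate in \eqref{eq:headline} cannot be improved, including its logarithm. Behind it is a result that holds design by design: the minimax risk of any linear functional is bounded below by a Hoffman constant. Under the restricted eigenvalue (RE) condition, it is also bounded above by one. \Cref{tab:rates} collects the rates that we determine.

\begin{table}[ht]
\centering
\caption{\textbf{Minimax error for the hardest coefficient, with $\sigma=1$.} In each row the upper and lower bounds match up to constants depending on the fixed parameters $\alpha$ and $D$. The last column is the sparsity at which the rate $n^{-1/2}$ is lost.}
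\label{tab:rates}
\small
\begin{tabular}{llll}
\toprule
\textbf{Design} & \textbf{Regime} & \textbf{Rate} & \textbf{Threshold}\\
\midrule
Best of all designs & $2n\le d\le Dn$, $s\le n^{1-\alpha}$ & $\frac1{\sqrt n}+\frac{s}{n\sqrt{\log(e+s/\sqrt n)}}$ & $\sqrt n$\\[6pt]
Best incoherent design & $(s^2+n)n^\alpha\le d\le n^D$, $s\log n\ll n$ & $\frac1{\sqrt n}+\frac{s\sqrt{\log n}}{n}$ & $\sqrt{n/\log n}$\\[6pt]
Gaussian design & $s^{2+\alpha}\le d$, $s\log^2d\ll n$ & $\frac1{\sqrt n}+\frac{s\log d}{n}$ & $\sqrt n/\log d$\\
\bottomrule
\end{tabular}
\end{table}

The mechanism is geometric. Among any $2n$ columns, one is a combination of the others with coefficients of $\ell_1$ norm $O(\sqrt n)$. This relation is usually dense, so it does not directly confuse two sparse signals. We show that two \emph{distributions} on sparse signals can imitate a dense shift whose $\ell_1$ norm is nearly $s\sigma/\sqrt n$, whatever the correlations between the columns. The interaction between features therefore limits statistical accuracy, in addition to its effect on conditioning.

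For practitioners, the Hoffman constant is a diagnostic that can be computed from the design before any response is collected. A large value certifies that no method estimates the corresponding coefficient accurately for all sparse signals.

The paper proceeds as follows. \Cref{sec:background} fixes notation and reviews earlier work. \Cref{sec:general} relates Hoffman constants to minimax risks. \Cref{sec:barrier} proves \eqref{eq:headline} and its consequences for the $\ell_\infty$ geometry, and \cref{sec:attain} proves that it is sharp. \Cref{sec:applications} treats incoherent and Gaussian designs. \Cref{sec:discussion} describes what remains open.

\section{Background and Related Work}\label{sec:background}

\subsection{Linear Functionals in Sparse Regression}

We rescale \eqref{eq:model} by setting $X=A/\sqrt n$, $\theta=\sqrt n\beta^*/\sigma$ and $Y=y/\sigma$. Errors in the original units are obtained by multiplying by $\sigma/\sqrt n$.

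\begin{problem}[Estimating a functional with a fixed design]
Let $X\in\R^{n\times d}$ have columns $x_1,\dots,x_d$ with $\|x_i\|_2\le1$, let $1\le s\le n$, and let $\ell\in\R^d$. Estimate $\ip{\ell}{\theta}$ from
\[
Y=X\theta+\xi,\qquad \xi\sim\mathcal N(0,I_n),\qquad \|\theta\|_0\le s.
\]
\end{problem}

An estimator is any measurable function $f(Y)$. It may depend on $X$, $s$ and $\ell$. We use the minimax root mean squared error and, for single coefficients, a quantile version:
\begin{align*}
R(\ell)&:=\inf_f\sup_{\|\theta\|_0\le s}\big(\E|f(Y)-\ip{\ell}{\theta}|^2\big)^{1/2},\\
Q_j&:=\sup\Big\{t\ge0:\ \inf_f\sup_{\|\theta\|_0\le s}\Prob\big(|f(Y)-\theta_j|\ge t\big)\ge\tfrac13\Big\}.
\end{align*}
The laws of $Y$ under $\theta=\pm e_j/4$ are within total variation distance $1/5$. Together with Markov's inequality, this gives
\begin{equation}\label{eq:trivial}
\tfrac14\le Q_j\le\sqrt3\,R(e_j).
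\end{equation}
Lower bounds on $Q_j$ also limit the length of uniformly valid confidence intervals, since the midpoint of an interval is an estimator.

Throughout, $G:=X^\top X$ and
\[
M:=s/\sqrt n .
\]
The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We write $\|\cdot\|_{L^2}$ for the $L^2$ norm of a function of $\xi$. Let $\mathcal C_3(\cA)=\{\Delta:\|\Delta_{\cA^c}\|_1\le3\|\Delta_\cA\|_1\}$. The design satisfies the \emph{RE condition of order $s$} with constant $\gamma>0$ if $\|X\Delta\|_2^2\ge\gamma\|\Delta\|_2^2$ on $\mathcal C_3(\cA)$ whenever $|\cA|\le s$. This holds with an absolute $\gamma$ if the restricted isometry constant of order $Cs$ is small enough \citep{brt2009}.

\subsection{A Hoffman Constant for Linear Functionals}

A Hoffman constant is the best constant in a bound on distance by residual \citep{hoffman1952}. Like \citet{cmy2026}, we allow non-Euclidean measurements of both. We use the augmented system $X\Delta=0$, $\Delta/r=0$, and measure distance through the functional of interest.

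\begin{definition}[Hoffman constant of a functional]
For $r>0$, let $H(\ell,r)$ be the smallest constant such that
\begin{equation}\label{eq:hoffman}
|\ip{\ell}{\Delta}|\le H(\ell,r)\big(\|X\Delta\|_2+\|\Delta\|_1/r\big)\quad\text{for all }\Delta\in\R^d.
\end{equation}
\end{definition}

Thus $\max_jH(e_j,r)$ is the Hoffman constant of the augmented system for the $\ell_\infty$ norm on the domain. The residual in \eqref{eq:hoffman} is the support function of the compact convex set $\{X^\top w+v:\|w\|_2\le1,\ \|v\|_\infty\le1/r\}$. Hence
\begin{equation}\label{eq:dual}
H(\ell,r)=\min_{w\in\R^n}\max\big(\|w\|_2,\ r\|\ell-X^\top w\|_\infty\big),
\end{equation}
which is a second-order cone program. Up to a factor of two, $H(\ell,r)$ is the modulus of continuity of \citet{donoho1994} for an $\ell_1$ ball. That modulus governs estimation over \emph{convex} parameter sets, and \citet{akk2020} develop the resulting theory for regression with norm-bounded coefficients. The set of sparse vectors is not convex and does not contain the dense directions that usually determine $H$.

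\subsection{Sample Complexity in the Chebyshev Geometry}

The ideal $\ell_\infty$ error is of order $\sqrt{\log d}$ in our units. The LASSO attains it under pairwise incoherence \citep{lounici2008}, or under the $\ell_\infty$-curvature condition
\begin{equation}\label{eq:linf-re}
\|G\Delta\|_\infty\ge\gamma_\infty\|\Delta\|_\infty\quad\text{for all }\Delta\in\mathcal C_3(\cA)
\end{equation}
at the true support \citep{wainwright2019,cmy2026}.

The closest lower bound is due to \citet{cltz2026}. For designs with independent sub-Gaussian entries, they prove that error $O(\|X^\top\xi\|_\infty)$ requires $n\gtrsim s^2$ when an adversary chooses both the signal and the noise after seeing the design. Their noise vector is the image under $X$ of a sparse vector. They conjecture that the correct order is $s^2\log(d/s)$. They also ask whether the quadratic bound can be avoided in intermediate models, such as one where the noise is independent of the design. Our lower bounds use independent Gaussian noise and apply to arbitrary designs.

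\subsection{Debiasing and Minimax Lower Bounds}

The debiased LASSO gives root-$n$ inference when $s\ll\sqrt n/\log d$ \citep{zz2014,vdg2014,jm2014}. \citet{cg2017} prove a matching lower bound for random designs with an unknown covariance, which their least favorable prior varies along with the signal. If the design is Gaussian with known covariance and independent of the signal, then $s\ll n/\log^2d$ suffices \citep{jm2018}; see also \citet{bz2022}. None of these results gives a lower bound for one known design that must serve all sparse signals. For $X=I$ and the sum of the coefficients, the exact rate is due to \citet{cct2017}.

Our lower bounds combine a hybrid argument with two classical tools. One is the Cauchy--Schwarz argument for likelihood ratios behind constrained risk inequalities \citep{bl1996}. The other is moment matching \citep{lns1999,cl2011}.

\section{Hoffman Constants as Minimax Risks}\label{sec:general}

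\begin{theorem}[Hoffman bounds for the minimax risk]\label{thm:general}
For every design $X$ and every $\ell\in\R^d$,
\[
R(\ell)\ge H(\ell,r_-),\qquad r_-:=\frac{s}{8\sqrt{\lceil\log_2(2s)\rceil}}.
\]
If $X$ satisfies the RE condition of order $s$ with constant $\gamma$, then
\[
R(\ell)\le2H(\ell,r_+),\qquad r_+:=\frac{64\,s\sqrt{\log(2d)}}{\gamma},
\]
and this bound is achieved by an estimator computed from two convex programs.
\end{theorem}

By \eqref{eq:dual}, $H(\ell,r_+)\le(r_+/r_-)H(\ell,r_-)$. The theorem therefore determines the minimax risk within a factor $C\gamma^{-1}\sqrt{\log(2s)\log(2d)}$, for each design satisfying the RE condition and each functional. We will see that both ends of this range occur.

\subsection{A Replacement Inequality}

A direct comparison of two mixtures of $s$-sparse signals involves the interactions among all their nonzero entries. We have no control of these for a general design. We avoid them by replacing one entry at a time. For $z\in\R^d$, define the likelihood ratio
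\[
L_z:=\exp\big(\ip{Xz}{\xi}-\tfrac12\|Xz\|_2^2\big).
\]
It satisfies
\begin{equation}\label{eq:lr}
\E L_z=1,\qquad \E[L_z\ip{v}{\xi}]=\ip{v}{Xz},\qquad \E[L_zL_{z'}]=e^{\ip{Xz}{Xz'}}.
\end{equation}
All measures on signals below have compact support. We write $\|\nu\|$ for the total variation norm of a signed measure $\nu$, and $\nu^\pm$ for its positive and negative parts.

\begin{lemma}[Replacement inequality]\label{lem:replace}
Let $\mu^+$ and $\mu^-$ be probability measures on $1$-sparse vectors, and set
\[
\Psi:=\int L_z\,d(\mu^+-\mu^-)(z),\qquad \chi:=\|\Psi\|_{L^2}.
\]
Let $P^\pm$ be the law of $Y$ when $\theta$ is a sum of $s$ independent draws from $\mu^\pm$. Then:
\begin{enumerate}
\item[(i)] $|P^+(E)-P^-(E)|\le s\chi/2$ for every event $E$;
\item[(ii)] $\big|\int\ip{\ell}{z}\,d(\mu^+-\mu^-)(z)\big|\le R(\ell)\,(\chi+2/s)$ for every $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
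For $0\le k\le s$, let $\theta^{(k)}$ be a sum of $k$ draws from $\mu^+$ and $s-k$ draws from $\mu^-$. For $k\ge1$, let $\zeta^{(k)}$ be a sum of $k-1$ draws from $\mu^+$ and $s-k$ draws from $\mu^-$. All draws are independent of each other and of $\xi$, and all these sums are $s$-sparse. Adding one further draw to $\zeta^{(k)}$ gives the law of $\theta^{(k)}$ or of $\theta^{(k-1)}$. Absorbing that draw into the noise by a change of measure yields
\begin{equation}\label{eq:step}
\E f(X\theta^{(k)}+\xi)-\E f(X\theta^{(k-1)}+\xi)=\E\big[f(X\zeta^{(k)}+\xi)\,\Psi\big].
\end{equation}
The variable $\Psi$ has mean zero and is independent of $\zeta^{(k)}$. We may therefore subtract any bounded function of $\zeta^{(k)}$ from $f$ on the right.

For (i), take $f=\mathbf 1_E$ and subtract $1/2$. Then \eqref{eq:step} is at most $\chi/2$ in absolute value, and we sum over $k$.

For (ii), let $f$ have root mean squared error at most $R<\infty$ on all $s$-sparse vectors, and subtract $\ip{\ell}{\zeta^{(k)}}$. By the Cauchy--Schwarz inequality, \eqref{eq:step} is at most $R\chi$ in absolute value. Summing over $k$, and using that the bias of $f$ at each endpoint is at most $R$, we obtain
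\[
s\left|\int\ip{\ell}{z}\,d(\mu^+-\mu^-)\right|=\big|\E\ip{\ell}{\theta^{(s)}}-\E\ip{\ell}{\theta^{(0)}}\big|\le sR\chi+2R.
\]
Take the infimum over $f$.
\end{proof}

\subsection{Imitating a Linear Shift}

We next choose the amplitude of a draw so that its likelihood ratio is nearly linear in the noise.

\begin{lemma}[Amplitude measure]\label{lem:amplitude}
Let $K\ge1$ be an integer, let $\tau>0$, and put $\kappa=\tau/K$. There are signed measures $\rho_i$ on the segments $\{te_i:|t|\le\tau\}$, each with total mass zero and $\|\rho_i\|\le1$, such that
\[
\int z\,d\rho_i=\kappa e_i,\qquad \int L_z\,d\rho_i=\kappa\ip{x_i}{\xi}+\Phi_i,\qquad |\E\,\Phi_i\Phi_k|\le\sum_{l>K}\frac{(\tau^2|G_{ik}|)^l}{l!}.
\]
In particular, the choice $\tau=\sqrt K/4$ gives
\begin{equation}\label{eq:standard}
\kappa=\frac1{4\sqrt K},\qquad \|\Phi_i\|_{L^2}\le2^{-K}.
\end{equation}
\end{lemma}

\begin{proof}
Bernstein's inequality states that $\kappa|p'(0)|\le\max_{|t|\le\tau}|p(t)|$ for polynomials $p$ of degree at most $K$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\rho$ on $[-\tau,\tau]$ with $\|\rho\|\le1$ and $\int p\,d\rho=\kappa p'(0)$ for all such $p$. Its moments satisfy $m_0=0$, $m_1=\kappa$, $m_l=0$ for $2\le l\le K$, and $|m_l|\le\tau^l$ for all $l$.

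Let $\rho_i$ be the image of $\rho$ under $t\mapsto te_i$, and define $\Phi_i$ by the stated identity. By \eqref{eq:lr},
\[
\E\,\Phi_i\Phi_k=\iint e^{tt'G_{ik}}\,d\rho(t)\,d\rho(t')-\kappa^2G_{ik}=\sum_{l>K}\frac{m_l^2G_{ik}^l}{l!}.
\]
If $\tau^2=K/16$ and $l>K$, then $\tau^{2l}/l!\le(e\tau^2/l)^l\le4^{-l}$. Summing gives \eqref{eq:standard}.
\end{proof}

\subsection{Proof of the Hoffman Bounds}

\begin{proof}[Proof of the lower bound in \cref{thm:general}]
We may assume $R(\ell)<\infty$. Use \eqref{eq:standard} with $K=\lceil\log_2(2s)\rceil$, so that $\|\Phi_i\|_{L^2}\le1/s$. Fix $\Delta$ with $\|\Delta\|_1=2$ and let $\nu=\sum_i\Delta_i\rho_i$. This measure has mass zero and $\|\nu\|\le2$. Thus $\mu^\pm=\nu^\pm+(1-\|\nu\|/2)\delta_0$ are probability measures with difference $\nu$. For this pair,
\[
\chi=\Big\|\kappa\ip{X\Delta}{\xi}+\sum_i\Delta_i\Phi_i\Big\|_{L^2}\le\kappa\|X\Delta\|_2+\frac2s.
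\]
\Cref{lem:replace}(ii) gives $\kappa|\ip{\ell}{\Delta}|\le R(\ell)(\kappa\|X\Delta\|_2+4/s)$. Since $4/(\kappa s)=\|\Delta\|_1/r_-$, this is \eqref{eq:hoffman} with constant $R(\ell)$. Homogeneity extends it to all $\Delta$.
\end{proof}

The upper bound is the usual one-step correction. We apply it to the penalized $\ell_1$ recovery of \citet{jn2011}, whose error is controlled for every realization of the noise.

\begin{proof}[Proof of the upper bound in \cref{thm:general}]
Let $\cA=\supp\theta$. Every $\Delta\in\R^d$ satisfies
\begin{equation}\label{eq:nsp}
\|\Delta_\cA\|_1\le\tfrac14\|\Delta\|_1+\tfrac{4s}{\gamma}\|G\Delta\|_\infty.
\end{equation}
Outside $\mathcal C_3(\cA)$ the first term suffices. Inside the cone,
\[
\frac\gamma s\|\Delta_\cA\|_1^2\le\|X\Delta\|_2^2\le\|\Delta\|_1\|G\Delta\|_\infty\le4\|\Delta_\cA\|_1\|G\Delta\|_\infty,
\]
so the second term suffices.

Put $\Lambda=8s/\gamma$ and let $\tilde\theta$ minimize $\|v\|_1+\Lambda\|X^\top(Y-Xv)\|_\infty$ over $v$. Write $\Delta=\tilde\theta-\theta$, $\omega=\|X^\top\xi\|_\infty$ and $\tilde\omega=\|X^\top(Y-X\tilde\theta)\|_\infty$, so that $\|G\Delta\|_\infty\le\omega+\tilde\omega$. Optimality and \eqref{eq:nsp} give
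\[
\|\Delta\|_1\le2\|\Delta_\cA\|_1+\Lambda(\omega-\tilde\omega)\le\tfrac12\|\Delta\|_1+2\Lambda\omega.
\]
Hence $\|\Delta\|_1\le32s\omega/\gamma$. Jensen's inequality and $\E e^{\omega^2/4}\le\sqrt2\,d$ show that $\E\omega^2\le4\log(2d)$. Therefore $\E\|\Delta\|_1^2\le r_+^2$.

Let $w$ attain \eqref{eq:dual} at $r=r_+$. The estimator $\ip{\ell}{\tilde\theta}+\ip{w}{Y-X\tilde\theta}$ has error $\ip{w}{\xi}+\ip{\ell-X^\top w}{\Delta}$. The $L^2$ norm of this error is at most $\|w\|_2+r_+\|\ell-X^\top w\|_\infty\le2H(\ell,r_+)$.
\end{proof}

\section{The Square-Root Barrier for Every Design}\label{sec:barrier}

Inserting a null vector of $X$ into \cref{thm:general} gives a lower bound of order $M/\sqrt{\log(2s)}$. To locate the threshold exactly, we choose the null vector so that it also nearly annihilates the remainders $\Phi_i$. We work with $Q_j$, which gives the stronger conclusion.

\subsection{A Testing Bound for One Coefficient}

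\begin{lemma}[Hiding one coefficient]\label{lem:test}
Let $s\ge48$ and $0<u\le1$. Let $\nu$ be a signed measure on $1$-sparse vectors $z$ with $z_j=0$, with total mass zero and $\|\nu\|\le1$. If
\begin{equation}\label{eq:test}
\left\|u\ip{x_j}{\xi}+\int L_z\,d\nu\right\|_{L^2}+\frac{u^3}2\le\frac1{3s},
\end{equation}
then $Q_j\ge su/4$.
\end{lemma}

\begin{proof}
Take $\mu^\pm=\frac12\delta_{\pm ue_j}+\nu^\pm+\frac12(1-\|\nu\|)\delta_0$. By \eqref{eq:lr},
\[
\big\|\tfrac12(L_{ue_j}-L_{-ue_j})-u\ip{x_j}{\xi}\big\|_{L^2}^2=\sinh(u^2G_{jj})-u^2G_{jj}\le u^6/4.
\]
Thus $\chi\le1/(3s)$, and \cref{lem:replace}(i) gives $|P^+(E)-P^-(E)|\le1/6$ for all $E$.

Under the two priors, $\theta_j$ equals $\pm u$ times a $\mathrm{Binomial}(s,1/2)$ variable. By Chebyshev's inequality, that variable is below $s/4$ with probability at most $4/s\le1/12$. Suppose that $\Prob(|f-\theta_j|\ge su/4)\le p$ for all $s$-sparse $\theta$. Then $P^+(f>0)\ge1-p-1/12$ and $P^-(f>0)\le p+1/12$. It follows that $5/6-2p\le1/6$, so $p\ge1/3$.
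\end{proof}

\subsection{The Universal Lower Bound}

\begin{theorem}[Square-root barrier]\label{thm:universal}
For every design $X$ and every $1\le s\le n$, all but at most $2n-1$ indices $j$ satisfy
\[
Q_j\ge\max\left(\frac14,\ \frac{M}{48\sqrt{\lceil\log_2(2+10M)\rceil}}\right).
\]
\end{theorem}

\begin{proof}
If $s<48$, then $M\le\sqrt s<7$ and \eqref{eq:trivial} suffices. Suppose $s\ge48$. We show that every set $J$ of $2n$ indices contains an index satisfying the bound.

Use \eqref{eq:standard} with $K=\lceil\log_2(2+10M)\rceil$, and put $\eta=2^{-K}\le1/(10M)$. The Gram matrix of $(\Phi_i)_{i\in J}$ has trace at most $2n\eta^2$. After its $\lfloor n/2\rfloor$ largest eigenvalues, the remaining ones are therefore at most $4\eta^2$. Let $\mathcal V\subseteq\R^J$ consist of the vectors $g$ that satisfy $X_Jg=0$ and are orthogonal to the $\lfloor n/2\rfloor$ leading eigenvectors. Then $\dim\mathcal V\ge n/2$, and
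\[
\Big\|\sum_{i\in J}g_i\Phi_i\Big\|_{L^2}\le2\eta\|g\|_2\quad\text{for all }g\in\mathcal V.
\]

The orthogonal projector $\Pi$ onto $\mathcal V$ has trace at least $n/2$, so $\Pi_{jj}\ge1/4$ for some $j\in J$. The vector $g=\Pi e_j/\Pi_{jj}$ satisfies
\begin{equation}\label{eq:null}
X_Jg=0,\qquad g_j=1,\qquad \|g\|_2=\Pi_{jj}^{-1/2}\le2,\qquad \|g\|_1\le3\sqrt n.
\end{equation}
Set
\[
\nu=\frac1{3\sqrt n}\sum_{i\in J\setminus\{j\}}g_i\rho_i,\qquad u=\frac{\kappa}{3\sqrt n}=\frac1{12\sqrt{Kn}}.
\]
Then $\|\nu\|\le1$. The linear terms in \eqref{eq:test} cancel because $X_Jg=0$, and what remains is
\[
\frac1{3\sqrt n}\Big\|\sum_{i\in J}g_i\Phi_i-\Phi_j\Big\|_{L^2}\le\frac{5\eta}{3\sqrt n}\le\frac1{6s}.
\]
Also $u^3/2\le1/(6s)$, since $s\le n$. \Cref{lem:test} gives $Q_j\ge su/4=M/(48\sqrt K)$.
\end{proof}

Rescaling gives \eqref{eq:headline}. Some exceptional indices must be allowed, since a design may devote separate rows to a few coefficients.

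\subsection{Consequences for the Chebyshev Geometry}

\begin{corollary}[Quadratic sample complexity]\label{cor:linf}
Let $n\ge2$ and $d\ge2n$, and let $X$ be any design.
\begin{enumerate}
\item[(i)] Suppose some estimator satisfies $\|\hat\theta-\theta\|_\infty\le C_0\sqrt{\log d}$ with probability at least $3/4$, for each $s$-sparse $\theta$. Then $s^2\le Cn\log d\,\log(e+\log d)$, where $C$ depends only on $C_0$.
\item[(ii)] If \eqref{eq:linf-re} holds for all $|\cA|\le s$, then $\gamma_\infty^2s^2\le Cn\log d\,\log(e+M)$.
\item[(iii)] If $d\le e^n$, then $\max_jR(e_j)\ge cM\sqrt{\log d}/\log n$. Thus a root mean squared $\ell_\infty$ error of order $\sqrt{\log d}$ requires $s^2\lesssim n\log^2n$ throughout this range of $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $Q_j\le C_0\sqrt{\log d}$ for all $j$. \Cref{thm:universal} gives $M^2/\log(e+M)\le C\log d$, which implies the claim.

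For (ii), minimize $\frac12\|Y-Xv\|_2^2+\lambda\|v\|_1$ with $\lambda=2\sqrt{2\log(20d)}$. With probability at least $0.9$ we have $\|X^\top\xi\|_\infty\le\lambda/2$. On this event, the error $\Delta$ lies in $\mathcal C_3(\supp\theta)$ by the basic inequality for the LASSO, and $\|G\Delta\|_\infty\le3\lambda/2$ by the optimality conditions. Hence $Q_j\le3\lambda/(2\gamma_\infty)$ for all $j$, and \cref{thm:universal} applies.

For (iii), we use the following theorem of \citet{alon2009}. If a $d\times d$ real matrix has diagonal entries at least $1/2$ and off-diagonal entries at most $t$ in absolute value, where $1/(2\sqrt d)\le t<1/4$, then its rank is at least $c\log d/(t^2\log(1/t))$.

Let $\delta=\max_jR(e_j)/r_-$. Since $r_-\ge cs/\sqrt{\log n}$, it suffices to prove $\delta\ge c\sqrt{\log d/(n\log n)}$. This is clear if $\delta\ge1/8$, so suppose $\delta<1/8$. By \cref{thm:general} and \eqref{eq:dual}, there are vectors $w_j$ with $\|e_j-X^\top w_j\|_\infty\le\delta$ for all $j$. For the index and null vector in \eqref{eq:null}, we have $1=\ip{e_j-X^\top w_j}{g}\le3\sqrt n\,\delta$. The matrix $(\ip{w_j}{x_i})_{j,i}$ has rank at most $n$, and Alon's theorem applies to it with $t=2\delta$. It yields $n\ge c\log d/(\delta^2\log n)$, as required.
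\end{proof}

Part (ii) answers the question of \citet{cmy2026}, in its uniform form and up to logarithms. Parts (i) and (iii) show that replacing their conditions, or replacing the LASSO, cannot change the exponent.

\section{Attaining the Barrier by Nonlinear Debiasing}\label{sec:attain}

The analysis of linear debiasing charges a bias of order $\sqrt{\log d/n}$ for each nonzero coefficient, even on the most incoherent designs. \Cref{thm:universal} is smaller by a factor $\sqrt{\log d\,\log(e+M)}$. We recover this factor by estimating the bias with trigonometric statistics. Such statistics were used by \citet{jc2007} to estimate the proportion of nonzero means.

\begin{theorem}[Optimal designs in proportional dimension]\label{thm:attain}
Fix $D\ge2$ and $0<\alpha<1/2$. For all sufficiently large $n$ and all $2n\le d\le Dn$, there is a design with unit columns such that, for every $s\le n^{1-\alpha}$,
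\[
\max_jR(e_j)\le C\left(1+\frac{M}{\sqrt{\log(e+M)}}\right).
\]
On the same design, some estimator satisfies $\E\|\hat\theta-\theta\|_\infty\le C(\sqrt{\log d}+M)$ for all $s$-sparse $\theta$. The constants depend only on $D$ and $\alpha$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $D$ and $\alpha$.

\emph{The design.} We use two matrices with $d$ unit columns and at most $n/3$ rows. The first, $U$, has $\|U\|_2\le C$ and restricted isometry constant at most $\delta:=n^{-\alpha/3}$ at order $3\lfloor n^{1-\alpha}\rfloor$. A normalized random sign matrix with $\lfloor n/3\rfloor$ rows has both properties with high probability \citep{fr2013,vershynin2018}.

The second, $V$, is the matrix of \citet{devore2007}. Take a prime $p$ of order $\sqrt n$ with $p^2\le n/3$. The columns of $V$ are the normalized indicators in $\mathbb F_p^2$ of the graphs of $d$ distinct polynomials of degree at most two. Two such graphs share at most two points. Hence $\Gamma=V^\top V$ satisfies $|\Gamma_{ji}|\le2/p\le C/\sqrt n$ for $i\ne j$.

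Let $X$ consist of the blocks $U,U,V$, stacked, divided by $\sqrt3$, and padded with zero rows. With $\vartheta=\theta/\sqrt3$, we observe
\[
Y_1=U\vartheta+\xi_1,\qquad Y_2=U\vartheta+\xi_2,\qquad Y_3=V\vartheta+\xi_3,
\]
where the noise vectors are independent and standard Gaussian.

\emph{The pilot.} Let $\tilde\vartheta$ minimize $\|Y_1-Uv\|_2$ over $s$-sparse $v$. Put $\Delta=\vartheta-\tilde\vartheta$ and $\omega=\|U^\top\xi_1\|_\infty$. The vector $\Delta$ is $2s$-sparse, and
\[
\tfrac12\|\Delta\|_2^2\le\|U\Delta\|_2^2\le2|\ip{\xi_1}{U\Delta}|\le2\sqrt{2s}\,\omega\|\Delta\|_2 .
\]
Thus $\|\Delta\|_2\le6\sqrt s\,\omega$.

\emph{The correction.} Let $k=\lceil3/\alpha\rceil$. Choose $q_1,\dots,q_k$ with $\sum_lq_ll=1$ and $\sum_lq_ll^{2m+1}=0$ for $1\le m<k$. This is a nonsingular Vandermonde system. The function $q(t)=\sum_lq_l\sin(lt)$ is bounded, and Taylor's theorem gives $|q(t)-t|\le C|t|^{2k+1}$ for all real $t$. For a parameter $1\le B\le\sqrt{\log n}$, define
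\[
h(t)=t-\frac{q(Bt)}B,\qquad \varphi(t)=t-\frac1B\sum_{l=1}^kq_le^{l^2B^2/2}\sin(lBt).
\]
If $Z\sim\mathcal N(t,1)$, then $\E\varphi(Z)=h(t)$. Moreover,
\begin{equation}\label{eq:h}
|h(t)-t|\le C/B,\qquad |h(t)|\le CB^{2k}|t|^{2k+1},\qquad |\varphi'(t)|\le Ce^{k^2B^2/2}.
\end{equation}
Put $Z=U^\top(Y_2-U\tilde\vartheta)$ and $W=V^\top(Y_3-V\tilde\vartheta)$. The estimator is $\hat\theta=\sqrt3\,\hat\vartheta$, where
\[
\hat\vartheta_j=\tilde\vartheta_j+W_j-\sum_{i\ne j}\Gamma_{ji}\varphi(Z_i).
\]
Its error is
\begin{equation}\label{eq:error}
\hat\vartheta_j-\vartheta_j=(V^\top\xi_3)_j+\sum_{i\ne j}\Gamma_{ji}\big(\Delta_i-\varphi(Z_i)\big).
\end{equation}

\emph{The bias.} Condition on $\xi_1$. Then $Z_i\sim\mathcal N(\Delta_i+\iota_i,1)$, where $\iota=(U^\top U-I)\Delta$. Let $T$ consist of $\supp\Delta$ and the $s$ other indices at which $|\iota_i|$ is largest. Since $|T|\le3s$, the restricted isometry property gives $\|\iota_T\|_2\le\delta\|\Delta\|_2\le6\delta\sqrt s\,\omega$. Consequently $\|\iota_T\|_1\le Cs\delta\omega$, and $|\iota_i|\le6\delta\omega$ for $i\notin T$.

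Apply the first bound in \eqref{eq:h} on $T$ and the second outside $T$. For every $j$, the conditional mean of \eqref{eq:error} is at most, in absolute value,
\[
\frac C{\sqrt n}\sum_i|\Delta_i-h(\Delta_i+\iota_i)|\le\frac C{\sqrt n}\left(\frac sB+s\delta\omega+dB^{2k}(\delta\omega)^{2k+1}\right).
\]
Each fixed moment of $\omega$ is at most polylogarithmic in $n$. Also $\delta=n^{-\alpha/3}$ and $d\delta^{2k+1}\le D/n$. For large $n$, the right side therefore has $L^2$ norm at most $CM/B$.

\emph{The fluctuation.} Given $\xi_1$, the expression \eqref{eq:error} is a Lipschitz function of $(\xi_2,\xi_3)$ with constant at most
\[
1+\|U\|_2\,\|\varphi'\|_\infty\Big(\sum_{i\ne j}\Gamma_{ji}^2\Big)^{1/2}\le Ce^{k^2B^2/2}.
\]
Gaussian concentration, together with the bound on the bias, gives
\[
\|\hat\theta_j-\theta_j\|_{L^2}\le C\left(e^{k^2B^2/2}+\frac MB\right),\qquad
\E\|\hat\theta-\theta\|_\infty\le C\left(e^{k^2B^2/2}\sqrt{\log d}+\frac MB\right).
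\]
For the first claim, take $B^2=\max(1,k^{-2}\log(e+M))$. Then $M/B\le kM/\sqrt{\log(e+M)}$ and $e^{k^2B^2/2}\le e^{k^2/2}+\sqrt{e+M}$, and both are within the stated bound. For the second claim, take $B=1$.
\end{proof}

\Cref{thm:universal,thm:attain} give the first row of \cref{tab:rates}. The ideal $\ell_\infty$ rate is attained here whenever $s^2\lesssim n\log d$, so \cref{cor:linf}(i) is sharp up to its iterated logarithm.

The lower bound of \cref{thm:general} is also attained on this design. For the index in \eqref{eq:null}, $H(e_j,r_-)\ge r_-/(3\sqrt n)$. When $s=\lfloor n^{3/4}\rfloor$ and $\alpha\le1/4$, this has the same order as the upper bound on $R(e_j)$.

\section{Applications to Incoherent and Gaussian Designs}\label{sec:applications}

When $d$ is much larger than $s^2$, the draws in \cref{lem:replace} can be spread over many columns. If those columns are weakly correlated, the first moment $\kappa$ of the amplitude measure can be taken as large as $\sqrt{\log n}$.

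\subsection{Incoherent Designs}

\begin{theorem}[Incoherent designs]\label{thm:incoherent}
Fix $0<\alpha\le1/3$ and $D\ge2$, and let $n$ be sufficiently large. Constants may depend on $\alpha$ and $D$.
\begin{enumerate}
\item[(i)] If $|G_{ik}|\le n^{-\alpha}$ for all $i\ne k$, then $Q_j\ge c(1+M\sqrt{\log n})$ for all but fewer than $N:=\lceil(s^2+n)n^\alpha\rceil$ indices $j$.
\item[(ii)] If $d\le n^D$ and $s\le cn/\log n$, then some design with this coherence satisfies $\max_jR(e_j)\le C(1+M\sqrt{\log n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), we may assume $s\ge48$ by \eqref{eq:trivial}. Take any set $J$ of $N$ indices, and let $\Pi$ project orthogonally onto the null space of $X_J$. Some $j\in J$ has $\Pi_{jj}\ge1-n/N\ge1/2$. The null vector $g=\Pi e_j/\Pi_{jj}$ satisfies
\[
g_j=1,\qquad \sum_{i\ne j}g_i^2=\Pi_{jj}^{-1}-1\le\frac{2n}N,\qquad \sum_{i\ne j}|g_i|\le\sqrt{2n}.
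\]
Apply \cref{lem:amplitude} with $K=\lceil4/\alpha\rceil$ and $\tau^2=\frac\alpha2\log n$. For large $n$, we have $\E\Phi_i^2\le n^{\alpha/2}$ and $|\E\Phi_i\Phi_k|\le n^{-3}$ for $i\ne k$.

Set $\nu=(2n)^{-1/2}\sum_{i\ne j}g_i\rho_i$ and $u=\kappa/\sqrt{2n}$. The linear terms in \eqref{eq:test} cancel, and the square of the remaining norm is at most $n^{\alpha/2}/N+n^{-3}=o(s^{-2})$. Also $u^3=o(1/n)$. \Cref{lem:test} gives $Q_j\ge su/4\ge cM\sqrt{\log n}$.

For (ii), stack a normalized random sign matrix $U$ with $\lfloor n/2\rfloor$ rows and a DeVore matrix $V$ with $p^2\le n/2$ rows, where $p$ is of order $\sqrt n$. Divide by $\sqrt2$ and pad with zero rows. In $V$, use polynomials of degree at most $\lceil2D\rceil$. There are at least $d$ of these, and the coherence of $V$ is at most $C/\sqrt n$. With high probability, $U$ has coherence at most $C\sqrt{\log n/n}$ and satisfies the RE condition with an absolute constant. The stacked design inherits both properties.

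In \eqref{eq:dual}, let $w$ be $\sqrt2$ times the $j$th column of $V$, padded with zeros. This gives $H(e_j,r)\le\max(\sqrt2,Cr/\sqrt n)$, and \cref{thm:general} completes the proof.
\end{proof}

For these designs with $N\le d\le n^D$, the ideal $\ell_\infty$ rate thus requires $n\gtrsim s^2$, with no logarithmic loss.

\subsection{Gaussian Designs}

We normalize the columns of a Gaussian design, which makes them independent and uniform on the unit sphere. When $\log d=o(n)$, this preserves sparsity and changes each coefficient by a factor $1+o(1)$ with high probability.

\begin{theorem}[Gaussian designs]\label{thm:gaussian}
Fix $\alpha>0$. Suppose that $d\to\infty$, $s^{2+\alpha}\le d$ and $s\log^2d=o(n)$. Let the columns of $X$ be independent and uniform on the unit sphere. For each fixed $j$, with probability tending to one over $X$,
\[
c\,(1+M\log d)\le Q_j\le\sqrt3\,R(e_j)\le C\,(1+M\log d),
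\]
where $c$ depends only on $\alpha$. The upper bound holds for all $j$ simultaneously.
\end{theorem}

\begin{proof}
With probability tending to one, $X$ has coherence at most $C\sqrt{\log d/n}$ and satisfies the RE condition with an absolute constant \citep{fr2013,brt2009}. Taking $w=x_j$ in \eqref{eq:dual} gives
\begin{equation}\label{eq:gaussH}
H(e_j,r_+)\le C(1+M\log d).
\end{equation}
The upper bound follows from \cref{thm:general}.

For the lower bound, \eqref{eq:trivial} again lets us assume $s\ge48$. Put
\[
a=\frac{\alpha}{10(2+\alpha)},\qquad \tau^2=a\log d,\qquad t_0=\frac\tau{\sqrt n}.
\]
Condition on $x_j$. For $i\ne j$, write $x_i=t_ix_j+(1-t_i^2)^{1/2}w_i$, where $w_i$ is uniform on the unit sphere of $x_j^\perp$ and independent of $t_i$. The density of $t_i$ is at least $c\sqrt n(1-t^2)^{(n-3)/2}$, which exceeds $c\sqrt n\,d^{-4a}$ on $[t_0,2t_0]$. Each $i\ne j$ therefore belongs to $I=\{i\ne j:t_0\le t_i\le2t_0\}$ independently, with probability at least $c\tau d^{-4a}$. Since $\tau\to\infty$, we have $|I|\ge d^{1-4a}$ with probability tending to one. Condition on values of $(t_i)$ for which this holds, and set
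\[
\nu=\frac1{2|I|}\sum_{i\in I}(\delta_{-\tau e_i}-\delta_{\tau e_i}),\qquad u=\frac\tau{|I|}\sum_{i\in I}t_i\in\left[\frac{\tau^2}{\sqrt n},\frac{2\tau^2}{\sqrt n}\right].
\]
Write $\psi(v)=\sinh v-v$. By \eqref{eq:lr}, the square of the norm in \eqref{eq:test} equals
\[
S=\Big\|ux_j-\frac\tau{|I|}\sum_{i\in I}x_i\Big\|_2^2+\frac1{|I|^2}\sum_{i,k\in I}\psi(\tau^2G_{ik}).
\]

We average $S$ over $(w_i)$. The component along $x_j$ in the first term vanishes, so that term has mean at most $\tau^2/|I|$. Together with the diagonal terms, it contributes at most $\sinh(\tau^2)/|I|\le d^{5a-1}$.

For $i\ne k$, write $\tau^2G_{ik}=b+\zeta$ with $b=\tau^2t_it_k\le4\tau^4/n=o(1)$. The variable $\zeta$ is a multiple of $\ip{w_i}{w_k}$ by a factor at most $\tau^2$. It is symmetric and satisfies $\E\cosh\zeta\le\exp(\tau^4/(2n-2))$. Hence
\[
\E\psi(b+\zeta)=\sinh(b)\,\E\cosh\zeta-b\le C\left(b^3+\frac{b\tau^4}n\right)\le\frac{C\log^4d}{n^2}.
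\]
It follows that $\E S\le d^{5a-1}+C\log^4d/n^2=o(s^{-2})$, because $1-5a>2/(2+\alpha)$ and $s\log^2d=o(n)$. Also $su^3\le C(s\log^2d/n)(\log d/\sqrt n)=o(1)$. By Markov's inequality, \eqref{eq:test} holds with probability tending to one. \Cref{lem:test} then gives $Q_j\ge su/4\ge\frac a4M\log d$.
\end{proof}

By \eqref{eq:gaussH}, Gaussian designs attain the upper bound of \cref{thm:general} up to a constant. In the original units the rate is $\sigma(n^{-1/2}+s\log d/n)$. This is the rate that \citet{cg2017} obtain for an unknown covariance, although here the covariance is the identity.

Since $\|X^\top\xi\|_\infty=O(\sqrt{\log d})$ with high probability, the theorem also rules out $\ell_\infty$ error $O(\|X^\top\xi\|_\infty)$, with success probability $3/4$, when $n=o(s^2\log d)$. In the stated range this is the order conjectured by \citet{cltz2026}, and it holds with noise independent of the design.

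\section{Discussion}\label{sec:discussion}

We have shown that a computable Hoffman constant bounds the minimax risk of every linear functional from below, and determines it up to a logarithm under the RE condition. A design with $d\ge2n$ always has null vectors that make this constant large. Uniform coordinatewise accuracy at the usual rates therefore costs a number of observations that is quadratic in the sparsity, up to logarithms.

Two features of the model matter. First, the guarantee must hold for every sparse signal on the given design, and our hard signals depend on that design. There is thus no conflict with results for a signal fixed before a random design is drawn \citep{jm2018,bz2022,cltz2026}. Comparing \cref{thm:universal} with those results shows that randomizing the design achieves something that no fixed design can. Second, our hard signals contain many weak coefficients. The bounds do not prevent support recovery under a beta-min condition.

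We close with three open problems:
\begin{itemize}
\item \textbf{Arbitrary designs in higher dimensions.} For $d$ polynomial in $n$ and $s\le cn/\log n$, the best rate over all designs lies between $1+M/\sqrt{\log(e+M)}$ and $1+M\sqrt{\log n}$. We do not know whether the coherence assumption in \cref{thm:incoherent}(i) can be removed.
\item \textbf{A characterization up to constants.} Both ends of \cref{thm:general} occur. A sharper formula would need to record how widely the extremal directions in \eqref{eq:hoffman} can be spread over the columns.
\item \textbf{Other models.} The hybrid argument needs only additive noise with square-integrable likelihood ratios, but \cref{lem:amplitude} uses the Gaussian law. Extensions to other noise laws, and to the signal classes associated with nonseparable polyhedral regularizers, remain to be worked out.
\end{itemize}

\end{document}
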